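# Shared Data Subsampling for Hyperparameter Tuning: Optimal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter tuning trains many models on one dataset. A subsample can replace that dataset only if it serves all of these models at once. We determine how large such a subsample must be. Consider least squares with $d$ features and $h$ arbitrary convex penalties, whose strengths vary over a fixed range. The number of weighted points that is sufficient, and in the worst case necessary, to train every model to relative error $\varepsilon$ is
$$\Theta\big(d\cdot\min\{d,\ \varepsilon^{-h/(h+2)}\}\big).$$
In particular, a Lasso path needs $\Theta(d\min\{d,\varepsilon^{-1/3}\})$ points, where spectral sparsification gives $O(d/\varepsilon)$. We prove the same exponent for general losses of bounded relative curvature. For unweighted subsamples, we show that tuning one hyperparameter has the same worst-case rate as training a single model.

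## 1 Introduction

Tuning procedures often save time by training their candidate models on a subsample. The result is reliable only when each candidate resembles the model that the full dataset would have produced. Raj, Musco, Mackey and Fusi [18] use influence functions to build a subsample tailored to one model. They observe experimentally that it can also help other models, and they close by asking for subsets that provably work for several models trained on the same data.

The two extremes of this question are understood. One strictly convex model with $d$ parameters is reproduced exactly by $d+1$ weighted points. For least squares, $O(d/\varepsilon)$ weighted points serve every convex penalty simultaneously, up to relative error $\varepsilon$. Tuning lies between these cases. There are infinitely many candidates, possibly chosen adaptively, but only a few hyperparameters distinguish them.

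**Our Contributions.** We find the cost of each hyperparameter. Write $s$ for the subsample size and $h$ for the number of penalty strengths being tuned.

- For losses of bounded relative curvature and arbitrary convex penalties, one weighted subsample gives every model relative error $O((d/s)^{1+2/h})$ (Theorem 8). With one hyperparameter this is $s^{-3}$, against the usual $s^{-1}$ of random sampling.
- For least squares we determine the optimal size up to absolute constants, jointly in the dimension, the accuracy, the number of hyperparameters and their range (Theorem 9). The size is attained by an algorithm that trains only on subsamples.
- The exponent $1/3$ for $h=1$ is already necessary for the ordinary Lasso. Ridge regression needs only $O(d\log(2/\varepsilon))$ points (Theorem 10).
- For unweighted subsamples, as used in [18], a whole one-parameter family can be trained to parameter error $O(\sqrt d/s)$. This rate is optimal even for one model (Theorem 11).

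### 1.1 Related Work

Influence-based and bilevel selection methods [2, 8, 18] target one model. Hanneke et al. [6] study the best subset for a fixed learner, including exact recovery through Carathéodory-type arguments. See also [20].

For least squares, the sparsifiers of Batson, Spielman and Srivastava [1] give $O(d/\varepsilon^2)$ points under arbitrary constraints [3]. For convex penalties, a standard first-order argument improves this to $O(d/\varepsilon)$. Maalouf, Jubran and Feldman [11] preserve the Gram matrix with $O(d^2)$ points and use this to tune ridge, Lasso and elastic net models. To our knowledge, these were the best general sizes known for a full Lasso path. Karnin and Liberty [7] use discrepancy to approximate losses that are analytic functions of inner products.

A separate literature approximates a regularization path by $O(\varepsilon^{-1/2})$ solutions [5, 12]. Matching gradients at all those solutions would cost $d/\sqrt\varepsilon$ points. We match gradients at far fewer solutions and use discrepancy between them. The two savings multiply.

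Our tools have several sources. Sparsification by partial coloring is due to Reis and Rothvoss [19]. Lau, Wang and Zhou [9] obtain it deterministically with linear side constraints, building on Pesenti and Vladu [15]. Our Lemma 12 combines this barrier approach with the constraint freezing of Lovett and Meka [10]. Chaining inside a partial coloring follows Matoušek [13]. Lemma 5 uses Minty's parametrization [14], in the spirit of Dudley's approximation of convex bodies [4].

## 2 Background and Notation

### 2.1 The Shared Subset Selection Problem

There are $n$ training points, with losses $\ell_i:\Theta\to[0,\infty)$ on a nonempty closed convex set $\Theta\subseteq\mathbb R^d$. There are also penalties $\Omega_1,\dots,\Omega_h$. The hyperparameters range over
$$\Lambda=\prod_{j=1}^h[\underline\lambda_j,\ e^N\underline\lambda_j],$$
where $\underline\lambda_j>0$ and $N\ge1$ is an integer. For weights $w\in[0,\infty)^n$, let
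$$f_{w,\lambda}(\theta)=\sum_i w_i\ell_i(\theta)+\sum_j\lambda_j\Omega_j(\theta).$$
The full objective $f_\lambda$ has all weights equal to one. Its minimizer is $\theta_\lambda$ and its minimum is $F(\lambda)$.

**Definition 1 (Shared subsample).** The size of $w$ is its number of nonzero entries. We call $w$ *$\varepsilon$-accurate* if, for every $\lambda\in\Lambda$, the function $f_{w,\lambda}$ has a minimizer and every minimizer $\theta_{w,\lambda}$ satisfies
$$f_\lambda(\theta_{w,\lambda})\le(1+\varepsilon)F(\lambda).$$

Neither the points nor their weights may depend on $\lambda$.

### 2.2 Influence Functions

For a smooth unconstrained objective with Hessian $H$, the influence of point $i$ is $-H^{-1}\nabla\ell_i(\theta_\lambda)$. The first-order effect of reweighting is therefore $-H^{-1}E_w(\theta_\lambda)$, where
$$E_w(\theta)=\sum_i(w_i-1)\nabla\ell_i(\theta).$$
We work with $E_w$ directly, since it remains defined for nonsmooth penalties.

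### 2.3 Notation

Norms are Euclidean or spectral unless marked. The letters $c,C$ denote positive absolute constants, and $C_h$ may depend on $h$. Their values can change between occurrences.

*Least squares* means $\ell_i(\theta)=\frac12(y_i-(X\theta)_i)^2$, with $X\in\mathbb R^{n\times d}$ of rank $d$. In that case $r_\lambda=y-X\theta_\lambda$ is the residual, and $\mathcal U\subseteq\mathbb R^n$ is the span of $y$ and the columns of $X$.

## 3 First Order Approximation of a Model Family

### 3.1 Assumptions

**Assumption 2 (Relative curvature).** Each $\ell_i$ is twice continuously differentiable near $\Theta$. There are matrices $A_i\succeq0$ and a number $\kappa\ge1$ such that $A=\sum_iA_i\succ0$ and $A_i\preceq\nabla^2\ell_i\preceq\kappa A_i$ on $\Theta$.

**Assumption 3 (Convex penalties).** Each $\Omega_j:\Theta\to[0,\infty)$ is convex and continuous.

Both assumptions hold throughout. Least squares has $\kappa=1$, however ill-conditioned $X$ is. Logistic regression with margins bounded by $B$ in absolute value has $\kappa=\cosh^2(B/2)$. Uniformly smooth and strongly convex losses also qualify.

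Except when a specific penalty is given, we use coordinates in which $A=I$. For least squares this means $\|\theta\|=\|X\theta\|$.

### 3.2 Model Approximation

The proofs for this section are in Appendix A.

**Lemma 4.** Suppose $\sum_iw_iA_i\succeq I/2$. For a continuous convex penalty $\Omega$, let $\theta$ and $\theta'$ minimize $\sum_i\ell_i+\Omega$ and $\sum_iw_i\ell_i+\Omega$, respectively. Then $\|\theta'-\theta\|\le2\|E_w(\theta)\|$. Moreover, the full objective at $\theta'$ exceeds its minimum by at most $4\kappa\|E_w(\theta)\|^2$.

It therefore suffices to control $E_w$ on the set of full-data solutions.

### 3.3 Approximating the Solution Set

Divide $\Lambda$ into $N^h$ *cells*, in each of which every coordinate varies by a factor $e$. For $h\ge2$, the map $\lambda\mapsto\theta_\lambda$ can change abruptly. Its image still has the entropy of an $h$-dimensional set.

**Lemma 5.** Fix a cell, let $F_0$ be the value of $F$ at its lower corner, and let $0<\rho\le1$. Then $F_0\le F\le eF_0$ on the cell. Any set of solutions from the cell with pairwise distances greater than $\rho\sqrt{F_0}$ has at most $(33/\rho)^h$ elements.

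We call the union over cells of maximal such sets a *$\rho$-net*. It has at most $(33N/\rho)^h$ points.

## 4 Shared Subset Selection

We remove points in rounds. Each round preserves gradients exactly on a coarse net and controls their change along the links between finer nets. The proofs are in Appendix B.

**Lemma 6 (One round).** Let $\mathcal I$ be a set of $q\ge C_hN^hd$ points with positive weights. Suppose $\sum_{\mathcal I}w_iA_i\preceq\nu I$ with $0<\nu\le2$, and put $D=\sum_{\mathcal I}w_i\|A_i\|$. For any $u_i\in[0,1]$, there is $x\in\prod_{\mathcal I}[-1,u_i]$ such that:

1. At least $q/4$ indices have $x_i=-1$ or $x_i=u_i<1$.
2. $\sum_{\mathcal I}x_iw_i=0$ and $\|\sum_{\mathcal I}x_iw_iA_i\|\le C\sqrt{d/q}$.
3. For every $\lambda\in\Lambda$,
$$\Big\|\sum_{\mathcal I}x_iw_i\nabla\ell_i(\theta_\lambda)\Big\|\le C_h\kappa N\Big(\frac dq\Big)^{1/h}\sqrt{\frac{\nu DF(\lambda)}q}.$$

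> **Algorithm 1: Shared Subsampling**
>
> Start with $w=(1,\dots,1)$.
>
> While $w$ has size greater than $s$, apply Lemma 6 to its support with all $u_i=1$, and replace $w_i$ by $(1+x_i)w_i$.

### 4.1 Least Squares: Training Only on Subsamples

For least squares, one subsample handles all penalties whose residuals lie near a given subspace.

**Lemma 7.** Let $m\ge1$, let $T\subseteq\mathcal U$ have dimension at most $m$, and let $s\ge Cdm$. There is a weight vector $w=\mathrm{Select}(T)$ of size at most $s$ with the following properties.

1. $\frac12\|z\|^2\le\sum_iw_iz_i^2\le\frac32\|z\|^2$ for all $z\in\mathcal U$.
2. For every continuous convex penalty, let $\theta,\theta'$ be as in Lemma 4 and put $r=y-X\theta$. Both $\|X(\theta'-\theta)\|^2$ and the excess full objective at $\theta'$ are at most
$$C\,\frac ds\,\operatorname{dist}(r,T)^2.$$

We can learn a suitable $T$ from earlier subsamples. This alternation of fitting and selecting follows [18] and resembles the iterative Hessian sketch [16].

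> **Algorithm 2: Refit and Reselect**
>
> Given $m$, take $s=\lceil Cdm\rceil$, $\rho=33Nm^{-1/h}$ and $w=\mathrm{Select}(\{0\})$.
>
> If $\rho\le1$, do the following twice:
>
> 1. Take a $\rho$-net of the solutions to the problem weighted by $w$.
> 2. Let $T$ be the span of their residuals on the full dataset.
> 3. Set $w=\mathrm{Select}(T)$.

**Remark 1.** Lau, Wang and Zhou [9] prove the following. Given $q$ positive semidefinite $d\times d$ matrices $B_i$ with sum at most $I$, and a subspace of codimension at most $cq$, one can find in deterministic polynomial time an $x\in[-1,1]^q$ in that subspace with $\Omega(q)$ entries equal to $\pm1$ and $\|\sum x_iB_i\|=O(\sqrt{d/q})$. After a possible change of sign, this is all that Select needs, so Select can be run in polynomial time.

For fixed $h$, a net with the same size bound and radius $O(\rho)$ can be extracted greedily from polynomially many subsample fits. Indeed, by (1) below, a grid of spacing $\rho^2$ in $\log\lambda$ suffices.

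## 5 Analysis of Shared Subsampling

We begin with the guarantee for general losses. The upper bounds in this section are proved in Appendix B and the lower bounds in Appendix C.

**Theorem 8.** For every $s\ge C_hN^hd$, Algorithm 1 returns a subsample of size at most $s$ that is $\varepsilon$-accurate with
$$\varepsilon=C_h\,\kappa^3N^2\Big(\frac ds\Big)^{1+2/h}.$$

**Remark 2.** Strong convexity gives $\|\theta_{w,\lambda}-\theta_\lambda\|\le\sqrt{2\varepsilon F(\lambda)}$. Hence every $B$-Lipschitz validation objective is preserved, for all $\lambda$, to within $B\sqrt{2\varepsilon\max_\Lambda F}$. Choosing the hyperparameters on the subsample and refitting on the full data loses at most twice this amount.

Let $s^\star(d,\varepsilon,h,N)$ be the smallest $s$ such that every least squares instance with these parameters has an $\varepsilon$-accurate subsample of size at most $s$.

**Theorem 9.** For all integers $d,h,N\ge1$ and all $\varepsilon\in(0,1)$,
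$$s^\star(d,\varepsilon,h,N)=\Theta\left(d\cdot\min\left\{d,\ \frac1\varepsilon,\ \Big(\frac{N^2}{\varepsilon}\Big)^{\frac h{h+2}}\right\}\right),$$
with absolute implied constants. Algorithm 2 attains the second and third terms, and $\mathrm{Select}(\mathcal U)$ attains the first.

Thus the exponent in Theorem 8 is optimal. For $h=1$, the most familiar nonsmooth penalty already forces it.

**Theorem 10.** Consider least squares with $\Theta=\mathbb R^d$ and $h=1$.

1. For the Lasso penalty $\|\theta\|_1$ and any fixed $N$, the worst-case optimal size is $\Theta(d\min\{d,\varepsilon^{-1/3}\})$.
2. For the ridge penalty $\frac12\|\theta\|^2$, size $O(dN\log(2/\varepsilon))$ suffices.

Finally we turn to unweighted subsamples. Here $n\ell_i$ is the loss of one example, and training on a set $S$ of size $s$ means taking $w=(n/s)\mathbf 1_S$.

**Theorem 11.** Suppose $I\preceq n\nabla^2\ell_i\preceq\kappa I$ on $\Theta$. Suppose also that $n\|\nabla\ell_i(\theta_\lambda)\|\le G$ and $F(\lambda)\le\bar F$ for all $i,\lambda$. For every $d\le s\le n$, there is an unweighted subsample of exactly $s$ points with
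$$\sup_{\lambda\in\Lambda}\|\theta_{w,\lambda}-\theta_\lambda\|\le C_{h,\kappa,N}\big(G+\sqrt{\bar F}\big)\frac{\sqrt d}{s}\cdot
\begin{cases}1,&h=1,\\ \log(2s/d),&h=2,\\ (s/d)^{1/2-1/h},&h\ge3.\end{cases}$$

**Remark 3.** The rate $\sqrt d/s$ is necessary for one model. For even $d$, take $2s$ points among which each standard basis vector occurs an odd number of times, and no other vector occurs. Any mean of $s$ of these points misses the full mean by at least $1/(2s)$ in every coordinate.

## 6 Conclusion and Future Work

We have determined the size of a subsample shared by an entire family of convexly regularized least squares models, and extended its exponent to general losses. Our results concern size, and their constants are not practical. Theorems 8 and 11 use full-data solutions, so a construction like Algorithm 2 for non-quadratic losses would be valuable. We also leave open the optimality of Theorem 11 for $h\ge2$, and whether fewer points suffice when only one specified validation objective must be preserved.

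# Appendix

## A First Order Approximation

**Proof of Lemma 4.** Write $L=\sum\ell_i$, $L_w=\sum w_i\ell_i$ and $\Delta=\theta'-\theta$. The optimality conditions give
$$\langle\nabla L(\theta),\Delta\rangle+\Omega(\theta')-\Omega(\theta)\ge0,\qquad
\langle\nabla L_w(\theta'),\Delta\rangle+\Omega(\theta')-\Omega(\theta)\le0.$$
Hence
$$\tfrac12\|\Delta\|^2\le\langle\nabla L_w(\theta')-\nabla L_w(\theta),\Delta\rangle\le-\langle E_w(\theta),\Delta\rangle,$$
which proves the first claim.

Since $\theta'$ minimizes $L_w+\Omega$, the excess full objective is at most $(L-L_w)(\theta')-(L-L_w)(\theta)$. By smoothness of $L$ and convexity of $L_w$, this is at most $\|E_w(\theta)\|\|\Delta\|+\frac\kappa2\|\Delta\|^2\le4\kappa\|E_w(\theta)\|^2$. ∎

**Proof of Lemma 5.** The bounds on $F$ follow from nonnegativity of the losses and penalties. If $F_0=0$, all solutions in the cell coincide, so assume $F_0>0$.

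Let $a$ be the lower corner. For $\lambda$ in the cell, define
$$p_j=\lambda_j/a_j,\qquad o_j=a_j\Omega_j(\theta_\lambda)/F_0,\qquad \xi=p/\sqrt h-\sqrt h\,o.$$
Then $p\in[1,e]^h$ and $\|o\|_1\le e$, so $\|\xi\|_1\le2e\sqrt h$. Adding the strong convexity inequalities for $f_\lambda$ and $f_{\lambda'}$ at their minimizers gives
$$\|\theta_\lambda-\theta_{\lambda'}\|^2\le F_0\langle p-p',o'-o\rangle\le\tfrac14F_0\|\xi-\xi'\|^2.\tag{1}$$

For a separated set of solutions, the Euclidean balls of radius $\rho/2$ around the corresponding points $\xi$ are therefore disjoint. Each contains a cube of volume $(\rho/\sqrt h)^h$. All lie in the $\ell_1$ ball of radius $R=(2e+\frac12)\sqrt h$, whose volume is $(2R)^h/h!\le(2eR/h)^h$. Comparing volumes proves the claim, since $e(4e+1)<33$. ∎

## B Analysis of the Selection Procedures

**Lemma 12 (Partial coloring).** Let $q\ge40$ and $u_i\in[0,1]$. Let $V\subseteq\mathbb R^q$ be a subspace of codimension at most $q/40$. Let $B_i\succeq0$ be $d\times d$ matrices with $\sum_iB_i\preceq2I$.

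Let $(G_k)$ be a finite, possibly empty, family of $d\times q$ matrices. Suppose that $\sigma,t_k>0$ and $a_i,b_{ki}\ge0$ satisfy
$$\|G_ke_i\|^2\le\sigma^2a_ib_{ki},\qquad\sum_ia_i\le q,\qquad\sum_ib_{ki}\le1,\qquad\sum_ke^{-t_k}\le c_0q/d,$$
where $c_0$ is a sufficiently small absolute constant. Then some $x\in V\cap\prod_i[-1,u_i]$ satisfies
$$\Big\|\sum_ix_iB_i\Big\|\le C\sqrt{d/q},\qquad\|G_kx\|\le t_k\sigma\quad\text{for all }k,$$
and has at least $q/4$ indices with $x_i=-1$ or $x_i=u_i<1$.

**Proof.** Put $M(x)=\sqrt{q/d}\sum_ix_iB_i$ and $\phi_k(x)=(1+\|G_kx\|^2/\sigma^2)^{1/2}$. Define
$$\Psi(x)=\log\sum_ke^{\phi_k(x)-t_k}-\log\sum_ke^{1-t_k},$$
or $\Psi=0$ if the family is empty. This function is convex and nonnegative, and $\Psi(0)=0$. For $z>\|M(x)\|$, let $R_\pm=(zI\pm M(x))^{-1}$ and
$$\Phi(x,z)=z+\frac1{2d}\operatorname{tr}(R_++R_-)+\Psi(x).$$

Minimize $\Phi(x,z)-7200\|x\|^2/q$ over $z>\|M(x)\|$ and over the compact set
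$$x\in V\cap\prod_i[-1,u_i],\qquad\sum_ix_i=0,\qquad\|G_kx\|\le t_k\sigma\ \text{ for all }k.$$
A minimizer exists because $\Phi$ diverges at both ends of the range of $z$.

*Size of the minimizer.* Comparison with $(x,z)=(0,1)$ gives $\Phi\le7202$. Thus $\|M(x)\|\le7202$, which is the spectral bound, and $\Psi(x)\le7202$.

Call $k$ tight if $\|G_kx\|=t_k\sigma$. A tight index has $\phi_k(x)\ge t_k$. The number of tight indices is therefore at most $e^{7203}\sum_ke^{-t_k}\le q/(20d)$, by the choice of $c_0$.

*Curvature at the minimizer.* Let $H=\nabla_x^2\Phi$, which is positive semidefinite. Stationarity in $z$ gives $\operatorname{tr}(R_+^2+R_-^2)=2d$. By Cauchy–Schwarz, $\operatorname{tr}(R_++R_-)\le2d$. The trace term contributes to $H_{ii}$ the amount
$$\frac q{d^2}\sum_\pm\operatorname{tr}(R_\pm^2B_iR_\pm B_i)\le\frac q{d^2}\operatorname{tr}\big((R_+^2+R_-^2)B_i\big)\operatorname{tr}\big((R_++R_-)B_i\big).$$
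Each of the last two traces sums over $i$ to at most $4d$. So the square roots of these contributions sum to at most $4\sqrt q$.

Let $p_k$ be the probability vector proportional to $e^{\phi_k-t_k}$. Then
$$\partial_{ii}\Psi\le\sum_kp_k\big(\partial_{ii}\phi_k+(\partial_i\phi_k)^2\big)\le2a_i\sum_kp_kb_{ki}.$$
The square roots of these contributions sum to at most $\sqrt{2q}$. Concavity of the square root now gives
$$\operatorname{tr}H^{1/2}\le\sum_i\sqrt{H_{ii}}\le6\sqrt q.\tag{2}$$

*Counting coordinates.* Let $q_0$ coordinates satisfy $-1<x_i<u_i$. Consider directions $v\in V$ supported on them, with $\sum v_i=0$ and $G_kv=0$ for every tight $k$. They form a subspace of dimension at least $q_0-q/10$.

Small moves along $\pm v$ are feasible, so minimality gives $v^\top Hv\ge120^2\|v\|^2/q$. By (2), at most $q/20$ eigenvalues of $H$ are this large. Hence $q_0\le q/4$.

Let $q_-$, $q_+$ and $q_u$ count the coordinates equal to $-1$, to $1$, and to $u_i<1$, respectively. Since $\sum x_i=0$, we have $q_+\le q_-+q_0$. Therefore $q\le2q_0+2q_-+q_u$, and $q_-+q_u\ge q/4$. ∎

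**Proof of Lemma 6.** Take $m=\lfloor cq/d\rfloor$ and $\rho=33Nm^{-1/h}$. The lower bound on $q$ ensures $\rho\le1$. For $j=0,\dots,J$, take a $2^{-j}\rho$-net $\mathcal N_j$. It has at most $m2^{jh}$ points.

Write $Z_x(\theta)=\sum_{\mathcal I}x_iw_i\nabla\ell_i(\theta)$. Define $V$ by $\sum x_iw_i=0$ and $Z_x=0$ on $\mathcal N_0$. Its codimension is at most $md+1\le q/40$.

For $j\ge1$, link each $\theta\in\mathcal N_j$ to a point $\theta'\in\mathcal N_{j-1}$ from the same cell, at distance at most $2^{1-j}\rho\sqrt{F_0}$. For each link $k$ of nonzero length, set
$$G_kx=\frac{Z_x(\theta)-Z_x(\theta')}{\|\theta-\theta'\|},\qquad t_k=2jh.$$
Then $\sum_ke^{-t_k}\le m\sum_{j\ge1}(2/e^2)^{jh}\le m\le c_0q/d$.

Let $\delta_k$ be the unit direction of the link, and let $H_i$ be the average Hessian of $\ell_i$ along it. Since $0\preceq H_i\preceq\kappa A_i$,
$$\|G_ke_i\|^2=\|w_iH_i\delta_k\|^2\le\kappa^2\,w_i\|A_i\|\cdot w_i\delta_k^\top A_i\delta_k.$$
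Thus Lemma 12 applies with
$$B_i=w_iA_i,\qquad a_i=\frac{qw_i\|A_i\|}D,\qquad b_{ki}=\frac{w_i\delta_k^\top A_i\delta_k}\nu,\qquad\sigma=\kappa\sqrt{\frac{\nu D}q}.$$
If $D=0$, then $Z_x$ is constant in $\theta$ and we omit the links.

This gives claims 1 and 2. Following links from a point of $\mathcal N_J$ down to $\mathcal N_0$ bounds $\|Z_x\|$ at that point by
$$\sum_{j\ge1}2jh\sigma\,2^{1-j}\rho\sqrt{F_0}=8h\sigma\rho\sqrt{F_0}.$$
The map $Z_x$ is $2\kappa$-Lipschitz for every $x\in[-1,1]^q$. Choosing $J$ large enough in advance therefore gives $\|Z_x(\theta_\lambda)\|\le9h\sigma\rho\sqrt{F(\lambda)}$ for all $\lambda$. This is claim 3. ∎

**Proof of Lemma 7.** Let $z_i$ be the rows of a matrix whose columns form an orthonormal basis of $\mathcal U$. They have dimension at most $d+1$.

Start from unit weights. While the support has size $q>s$, apply Lemma 12 with $B_i=w_iz_iz_i^\top$, all $u_i=1$, no matrices $G_k$, and
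$$V=\Big\{x:\ \sum_ix_iw_it_iz_i=0\ \text{ for all }t\in T\Big\}.$$
The codimension is at most $(d+1)m\le q/40$. Replace $w_i$ by $(1+x_i)w_i$.

Each round removes at least a quarter of the support. The spectral errors therefore sum to at most $\eta=C\sqrt{d/s}\le1/2$. By induction, $\sum B_i\preceq2I$ in every round, and claim 1 follows.

With $W=\operatorname{diag}(w)$, we also have $z^\top(W-I)t=0$ for $z\in\mathcal U$ and $t\in T$. Consequently
$$|z^\top(W-I)r|\le\eta\|z\|\operatorname{dist}(r,T)\qquad(z,r\in\mathcal U).$$
Taking $z$ in the range of $X$ gives $\|E_w(\theta)\|\le\eta\operatorname{dist}(r,T)$. Lemma 4 proves claim 2. ∎

**Proof of Theorem 8.** Each round removes at least a quarter of the support, and all rounds have $q>s$. As above, the spectral errors sum to at most $1/2$. We may thus use $\nu=2$ throughout, and $D\le\operatorname{tr}\sum w_iA_i\le2d$. Summing claim 3 of Lemma 6 over the rounds gives
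$$\|E_w(\theta_\lambda)\|\le C_h\kappa N(d/s)^{1/2+1/h}\sqrt{F(\lambda)}.$$
Lemma 4 completes the proof. ∎

**Proof of the upper bound in Theorem 9.** Taking $T=\mathcal U$ in Lemma 7 gives zero error with $O(d^2)$ points. For any $T$, we have $\operatorname{dist}(r_\lambda,T)^2\le2F(\lambda)$. So Algorithm 2 always has relative error at most $C/m$.

Suppose $\rho\le1$. Let $T_0=\{0\},T_1,T_2$ be its three subspaces. Let $D_k$ be the least number such that $\operatorname{dist}(r_\lambda,T_k)\le D_k\sqrt{F(\lambda)}$ for all $\lambda$. Then $D_0\le\sqrt2$.

By claim 1 of Lemma 7, the norm and the optimal values of each weighted problem are within constant factors of those of the full problem. Each weighted solution is therefore within $C\rho\sqrt{F(\lambda)}$ of the net. Claim 2 and the triangle inequality give
$$D_k\le Cm^{-1/2}D_{k-1}+C\rho.$$
Hence $D_2\le C(m^{-1}+\rho)\le C\rho$, and the final error is at most $C\rho^2/m$.

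In both cases, Algorithm 2 uses $O(dm)$ points and has error at most $C\min\{m^{-1},N^2m^{-1-2/h}\}$. Solving for $m$ proves the bound. ∎

**Proof of the upper bounds in Theorem 10.** The Lasso bound follows from Theorem 9. For ridge regression, $r_\lambda=\lambda(XX^\top+\lambda I)^{-1}y$. Cover $\Lambda$ by at most $2N$ intervals $[\lambda_0/2,\lambda_0]$. On one such interval, put
$$Q=\lambda_0(XX^\top+\lambda_0I)^{-1},\qquad t=1-\lambda/\lambda_0\in[0,1/2].$$
Then $\|Q\|\le1$, $Q$ preserves $\mathcal U$, and $r_\lambda=(1-t)r_{\lambda_0}+tQr_\lambda$.

Iterating $k$ times puts $r_\lambda$ within $2^{-k}\|r_\lambda\|$ of $\operatorname{span}\{Q^jr_{\lambda_0}:0\le j<k\}$. Apply Lemma 7 to the sum of these spaces, with $k=O(\log(2/\varepsilon))$. ∎

**Proof of Theorem 11.** In this proof, constants may depend on $h,\kappa,N$. Take $A_i=I/n$ and $\pi_i=sw_i/n$, starting from $w_i=1$.

Apply Lemma 6 repeatedly to the $q$ indices with $0<\pi_i<1$, using $u_i=\min\{1,(1-\pi_i)/\pi_i\}$. Each update keeps $\pi\in[0,1]^n$ and $\sum\pi_i=s$. It also makes at least a quarter of these indices integral.

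We may take $\nu=D\le\min\{1,q/s\}$. The gradient error of a round is then at most
$$C\sqrt{\bar F}\,(d/q)^{1/h}\,\frac{\min\{1,q/s\}}{\sqrt q}.$$
For $q\le s$ this equals $C\sqrt{\bar F}(\sqrt d/s)(q/d)^{1/2-1/h}$. The rounds with $q\ge s$ contribute at most a constant times its value at $q=s$. Summing over the geometrically decreasing values of $q$ gives the three stated bounds. The rounds end with $q\le Cd$ fractional indices.

To finish, repeatedly pick two fractional indices and transfer mass between them until one is integral. Choose the direction at random so that the change has mean zero. Since $\sum\pi_i$ is an integer, at most $q$ steps leave exactly $s$ ones.

Let $Z(\theta)$ be the resulting change in $E_w(\theta)$. At a solution $\theta$, it is a martingale sum with increments of norm at most $2G/s$. The increments of $Z(\theta)-Z(\theta')$ have norm at most $2\kappa\|\theta-\theta'\|/s$.

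Pinelis's inequality [17] states that a Euclidean martingale starting at zero, with $q$ increments of norm at most $b$, has final norm at least $tb\sqrt q$ with probability at most $2e^{-t^2/2}$. The expected largest norm among $K$ such martingales is thus at most $Cb\sqrt{q\log(2K)}$. Apply this to a $1$-net and to the links between successive $2^{-j}$-nets. Lemma 5 gives
$$\mathbb E\sup_\lambda\|Z(\theta_\lambda)\|\le\frac{C\sqrt q}s\Big(G+\sqrt{\bar F}\sum_{j\ge1}2^{-j}\sqrt j\Big)\le C\big(G+\sqrt{\bar F}\big)\frac{\sqrt d}s.$$
Some outcome meets this bound. Since $\sum w_iA_i=I$, Lemma 4 completes the proof. ∎

## C Lower Bounds

The next lemma turns well-separated residual directions into a lower bound on the subsample size.

**Lemma 13.** Consider a least squares instance and $M\ge2$ hyperparameter vectors $\lambda_v$, with residuals $r_v$ and optimal values $F_v>0$. Suppose the matrix $P$ with columns $r_v/\sqrt{F_v}$ satisfies $\|P\gamma\|\ge\beta\|\gamma\|$ for all $\gamma\in\mathbb R^M$, where $\beta>0$.

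For every $g\ge1$, there is an instance with $g$ additional features in which no subsample of size at most $gM/2$ is $\varepsilon$-accurate for $\varepsilon<\beta^2/(8M)$. If the original instance is a Lasso, so is the new one.

**Proof.** Let the columns of $\Gamma\in\mathbb R^{M\times(M-1)}$ be an orthonormal basis of the orthogonal complement of $(\lambda_{v,1}/\sqrt{F_v})_v$. The range $T$ of $P\Gamma$ has dimension $M-1$. Choose an isometry $Z$ from $T$ onto the vectors in $\mathbb R^M$ with zero sum.

*The instance.* The new dataset has $g$ groups of $M$ points, and $\dim T^\perp$ further points. Define an isometry $J$ as follows. It sends $t\in T$ to the vector equal to $Zt/\sqrt g$ on every group and zero elsewhere. It sends $T^\perp$ isometrically onto the further coordinates.

Let $U_a$ be the unit vector that is constant and positive on group $a$ and zero elsewhere. These vectors are orthogonal to the range of $J$. For large $Y$ and $K$, use the responses and fitted values
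$$Jy+Y\sum_aU_a,\qquad JX\theta+K\sum_a\alpha_aU_a,$$
where $\alpha\in\mathbb R^g$. Add $\|\alpha\|_1$ to $\Omega_1$.

The full problem separates in $\theta$ and $\alpha$. Choose $Y\ge2\beta\max_v\sqrt{F_v}$, and then take $K$ sufficiently large. At each $\lambda_v$, the solution has $K\alpha_a=Y-\lambda_{v,1}/K\ge Y/2$. Its residual is
$$Jr_v+(\lambda_{v,1}/K)\sum_aU_a,$$
and its value is at most $F_v+g\lambda_{v,1}Y/K\le2F_v$.

*The error of a subsample.* Fix $w$ of size at most $gM/2$, and a weighted minimizer at each $\lambda_v$. Let $\delta_v$ be its fitted vector minus that of the full solution. The excess objective is at least $\|\delta_v\|^2/2$. So it suffices to find $v$ with $\|\delta_v\|^2\ge\beta^2F_v/(2M)$.

If one of these minimizers has some $\alpha_a\le0$, then $\|\delta_v\|\ge Y/2$ and we are done.

Otherwise, stationarity in $\alpha_a$ says that the weighted sum of residuals in group $a$ equals $\sqrt M\lambda_{v,1}/K$. In particular, the weights in that group are not all zero. Let $\hat w_a\in\mathbb R^M$ be those weights, normalized to unit Euclidean length. For a number $c_a$ independent of $v$,
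$$\langle\hat w_a,(Jr_v)_a\rangle=\langle\hat w_a,(\delta_v)_a\rangle+c_a\lambda_{v,1},$$
where the subscript $a$ denotes restriction to the group.

Divide by $\sqrt{F_v}$ and apply $\Gamma^\top$ in the index $v$. The last term vanishes, and the left side becomes $(P\Gamma)^\top Z^\top\hat w_a/\sqrt g$. All singular values of $P\Gamma:\mathbb R^{M-1}\to T$ are at least $\beta$. If $\hat w_a$ has $s_a$ nonzero entries, it follows that
$$\sum_v\frac{\|(\delta_v)_a\|^2}{F_v}\ge\frac{\beta^2}g\|Z^\top\hat w_a\|^2
=\frac{\beta^2}g\Big(1-\frac{\langle\hat w_a,\mathbf 1\rangle^2}M\Big)
\ge\frac{\beta^2}g\Big(1-\frac{s_a}M\Big).$$
Summing over $a$ gives $\sum_v\|\delta_v\|^2/F_v\ge\beta^2/2$, as required. ∎

**Proof of the lower bound in Theorem 9.** First, $s^\star\ge d$. Take the Lasso with $X=I_d$ and $y=Y\mathbf 1$, and set any other penalties to zero. Omitting a point forces its coefficient to zero and costs at least $Y^2/2$. Since $F(\lambda)\le d\lambda_1Y$, all points are needed when $Y$ is large.

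Now fix $M\ge2$ and put $\tau=N/(2eM^{1/h})$. An $\ell_1$ ball of radius $h\tau$ has volume at most $(2e\tau)^h=N^h/M$. We can therefore greedily choose $t_1,\dots,t_M\in[0,N]^h$ with pairwise $\ell_1$ distances at least $h\tau$.

Write $\bar t$ for the mean of the coordinates of $t$. Define
$$\lambda_{v,j}=e^{t_{v,j}},\qquad a_v=e^{\bar t_v/2},\qquad b^2=\tfrac12\min\{\tau^2/9,1\},\qquad r_v=\sqrt{a_v}\,(e_0+be_v)\in\mathbb R^{M+1}.$$
Let $\Lambda=[1,e^N]^h$ and let $\Theta$ be the probability simplex in $\mathbb R^M$. Take $y=0$, let $X$ have columns $-r_v$, and set
$$\Omega_j(\theta)=\sum_v\theta_v\frac{a_v}{2h\lambda_{v,j}}.$$

We claim that vertex $v$ is optimal at $\lambda_v$. Put $t=t_{v'}-t_v$ for $v'\ne v$. The directional derivative toward vertex $v'$, divided by $a_v$, equals $\varphi(t)-b^2$, where
$$\varphi(t)=\frac1{2h}\sum_je^{\bar t/2-t_j}+e^{\bar t/4}-\frac32.$$
The function $\chi(x)=e^{-|x|}-1+|x|$ is even and convex. It satisfies $e^x\ge1+x+\chi(x)$ and $\chi(x)\ge\min\{x^2,1\}/3$. Applying the first inequality to each exponential cancels the constant and linear terms. Two uses of Jensen's inequality then give
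$$\varphi(t)\ge\frac1h\sum_j\Big(\tfrac12\chi(t_j-\bar t/2)+\chi(\bar t/4)\Big)\ge\frac3{2h}\sum_j\chi(t_j/3)\ge\tfrac32\chi(\tau/3)\ge b^2.$$
This proves the claim.

The residual at $\lambda_v$ is thus $r_v$, and $F_v=a_v(1+b^2/2)\le2a_v$. The coordinates $e_1,\dots,e_M$ show that Lemma 13 applies with $\beta=b/\sqrt2$.

For $M\le d/2$, take $g=d-M$. Every subsample of size at most $dM/4$ then has relative error at least
$$c\min\{M^{-1},\ N^2M^{-1-2/h}\}.$$
Choose $M=\lfloor c'\min\{d,1/\varepsilon,(N^2/\varepsilon)^{h/(h+2)}\}\rfloor$, with $c'$ a sufficiently small absolute constant. If $M\ge2$, this error exceeds $\varepsilon$. If $M<2$, the bound $s^\star\ge d$ suffices. ∎

**Proof of the Lasso lower bound in Theorem 10.** Rescaling $X$ rescales $\lambda$, so it suffices to use values in $[1/e,1]$. For $M\ge2$ and $v=1,\dots,M$, put
$$\phi_v=\frac\pi8+\frac{v\pi}{8M},\qquad\lambda_v=\tan\phi_v,\qquad\zeta_v=\frac{1-\sin\phi_v}{\cos\phi_v}.$$
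Both $\lambda_v$ and $\zeta_v$ lie in $[0.4,1]$. In $\mathbb R^2\times\mathbb R^M$, let $y=(1,0;0)$ and, with $\beta=c/M$, let
$$r_v=\big(\lambda_v\cos\phi_v,\ \lambda_v(\sin\phi_v-1);\ \beta e_v\big),\qquad
z_v=y-r_v=\big(\zeta_v\cos\phi_v,\ \zeta_v\sin\phi_v;\ -\beta e_v\big).$$
Direct computation gives
$$\frac{\langle r_v,z_{v'}\rangle}{\lambda_v}=\zeta_{v'}\big(\cos(\phi_v-\phi_{v'})-\sin\phi_{v'}\big)-\frac{\beta^2}{\lambda_v}\mathbf 1_{v=v'}.\tag{3}$$

Let $\omega_{v'}$ be the value of (3) at $v=v'$. For $v\ne v'$, expression (3) is positive because $\cos(\pi/8)>\sin(\pi/4)$. It is also at most $\omega_{v'}$ once $\beta^2\le0.16\,(1-\cos(\pi/(8M)))$, which holds for small $c$.

Let $X$ have the linearly independent columns $z_v/\omega_v$. The vector $\theta=\omega_ve_v$ has residual $r_v$, and
$$\|X^\top r_v\|_\infty\le\lambda_v,\qquad(X^\top r_v)_v=\lambda_v.$$
These are the Lasso optimality conditions. Moreover, $0<F_v\le\|y\|^2/2<1$, so the last $M$ coordinates verify the hypothesis of Lemma 13 with $\beta=c/M$.

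For $2\le M\le d/2$, we obtain a Lasso with $d$ features in which every subsample of size at most $dM/4$ has relative error at least $cM^{-3}$. Choose $M=\lfloor c'\min\{d,\varepsilon^{-1/3}\}\rfloor$. If $M<2$, use the Lasso example at the start of the previous proof. ∎
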